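# A short proof of corrected bounds for kernel-based policy evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

This note revisits the bounds of Fonteneau, Murphy, Wehenkel and Ernst on the finite-horizon error of kernel-based policy evaluation. The setting is a deterministic Lipschitz system with bounded rewards and a compactly supported kernel with Lipschitz weights. We show that the bounds are false as printed. They hold, with no added assumption, once the Lipschitz constant of the individual weights is replaced by that of the weight vector in $\ell^1$. The proof rests on one recursion for probability vectors.

## 1 Introduction

This note concerns the main result of Fonteneau, Murphy, Wehenkel and Ernst [1, Theorems 3.8 and 4.9]. That result compares the $T$-stage return $J(x_0)$ of a policy with a kernel-based estimate $\mathfrak K(x_0)$, built from $n$ transitions with bandwidth $b$. Under the assumptions recalled below, it asserts that

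$$|\mathfrak K(x_0)-J(x_0)|\le\Big(TL_\rho+\frac{T(T-1)}2\,L_kL_f(1+L_h)A_\rho\Big)b. \tag{1}$$

Here $L_k$ is a Lipschitz constant for each individual kernel weight, and $L_h=0$ for open-loop policies.

**Inequality (1) is false, so we prove a corrected statement.** The correction replaces $L_k$ by a Lipschitz constant $\Lambda$ of the whole weight vector in $\ell^1$, and changes nothing else. One may always take $\Lambda=nL_k$. Section 3 gives the proof for finite action spaces, and Section 4 applies it to continuous ones. Section 5 refutes (1) in both settings and shows that a factor of order $n$ in front of $L_k$ is necessary in the worst case.

The only earlier argument for these bounds that we know is that of [1], which can also be repaired using $\Lambda$. It bounds the size and the Lipschitz constant of the approximate value functions, compares kernel operators with Bellman operators on these functions, and telescopes. The proof below needs no Bellman operators and no estimates on value functions. It compares two probability vectors at each stage.

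The tools are standard. Viewing the estimator as a finite Markov model goes back to Ormoneit and Sen [2]; see also [3, Section 2.2]. Forward propagation of $\ell^1$ errors is familiar from simulation lemmas; see [4] and [5, Section 3.2]. Continuity in total variation, which $\Lambda$ measures, is also used in imitation learning [6]. A direct $\ell^1$ comparison of true and modelled transitions is of no use here, because the true next state need not belong to the sample. The step specific to this note is to compare the model with *the kernel weights evaluated along the true trajectory*.

## 2 Problem statement

Let $\mathcal X$ be a subset of a normed space and $\mathcal U$ a set of actions. Fix dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$, a reward function $\rho:\mathcal X\times\mathcal U\to\mathbb R$, a horizon $T\ge1$ and a state $x_0\in\mathcal X$. The actions $u_t$ selected by the policy determine the trajectory and its return:

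$$x_{t+1}=f(x_t,u_t),\qquad J(x_0)=\sum_{t=0}^{T-1}\rho(x_t,u_t).$$

**Assumption 2.1 (Bounded rewards)** $|\rho|\le A_\rho$ on $\mathcal X\times\mathcal U$.

The data are $n$ transitions $(x^l,u^l,r^l,y^l)$, with $r^l=\rho(x^l,u^l)$ and $y^l=f(x^l,u^l)$. Fix $b>0$ and a kernel $\Phi:[0,\infty)\to[0,\infty)$ that vanishes on $(1,\infty)$. In each setting, the kernel defines row probability vectors $w_t(x)=(w_t^1(x),\dots,w_t^n(x))$ for $0\le t<T$. As is implicit in [1], the denominators in their definitions are taken to be positive.

**Definition 2.2 (Kernel-based estimator)** Set $\mathfrak K(x_0)=\tilde J_T(x_0)$, where $\tilde J_0=0$ and

$$\tilde J_{T-t}(x)=\sum_{l=1}^n w_t^l(x)\big(r^l+\tilde J_{T-t-1}(y^l)\big),\qquad 0\le t<T.$$

Let $r$ be the column vector $(r^l)_{l=1}^n$, and let $P_t$ be the stochastic matrix whose $l$-th row is $w_t(y^l)$. Expanding the definition gives

$$\mathfrak K(x_0)=\sum_{t=0}^{T-1}p_t\,r,\qquad\text{where } p_0=w_0(x_0),\quad p_t=p_{t-1}P_t. \tag{2}$$

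## 3 Finite action space and open-loop control policy

Here $\mathcal U$ is finite, and the actions $u_0,\dots,u_{T-1}$ are fixed in advance.

**Assumption 3.1 (Lipschitz system)** For every action $u$, the maps $f(\cdot,u)$ and $\rho(\cdot,u)$ are Lipschitz with constants $L_f$ and $L_\rho$.

### 3.1 Kernel-based policy evaluation

The weights are

$$w_t^l(x)=\frac{\mathbb I_{\{u^l=u_t\}}\,\Phi(\|x-x^l\|/b)}{\sum_{i=1}^n\mathbb I_{\{u^i=u_t\}}\,\Phi(\|x-x^i\|/b)}.$$

**Assumption 3.2 (Lipschitz weights)** Every $w_t^l$ is $L_k$-Lipschitz.

Let $\Lambda\ge0$ be any constant such that, for all $t,x,x'$,

$$\|w_t(x)-w_t(x')\|_1\le\Lambda\|x-x'\|. \tag{3}$$

By Assumption 3.2, $\Lambda=nL_k$ is admissible. So is $\Lambda=2NL_k$ if each vector $w_t(x)$ has at most $N$ nonzero entries.

Write $q_t=w_t(x_t)$ for the weights along the true trajectory. If $q_t^l>0$, then $u^l=u_t$ and $\|x^l-x_t\|\le b$. Assumption 3.1 therefore gives

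$$q_t^l>0\quad\Longrightarrow\quad |r^l-\rho(x_t,u_t)|\le L_\rho b\ \text{ and }\ \|y^l-x_{t+1}\|\le L_fb. \tag{4}$$

**Lemma 3.3** For $0\le t<T$, one has $\|p_t-q_t\|_1\le t\Lambda L_fb$.

**Proof** We have $p_0=q_0$ and, for $t\ge1$,

$$p_t-q_t=(p_{t-1}-q_{t-1})P_t+\sum_{l=1}^n q_{t-1}^l\big(w_t(y^l)-w_t(x_t)\big).$$

The first term has $\ell^1$ norm at most $\|p_{t-1}-q_{t-1}\|_1$, since each row of $P_t$ has norm $1$. By (3) and (4), the second is an average of vectors of norm at most $\Lambda L_fb$. Induction on $t$ gives the claim. ■

**Theorem 3.4 (Corrected bound for a sequence of actions)** Under Assumptions 2.1, 3.1 and 3.2, for any $\Lambda$ as in (3),

$$|\mathfrak K(x_0)-J(x_0)|\le\Big(TL_\rho+\frac{T(T-1)}2\,\Lambda L_fA_\rho\Big)b.$$

**Proof** By (4), Lemma 3.3 and $\|r\|_\infty\le A_\rho$,

$$|p_tr-\rho(x_t,u_t)|\le|q_tr-\rho(x_t,u_t)|+|(p_t-q_t)r|\le L_\rho b+t\Lambda L_fA_\rho b.$$

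Sum over $0\le t<T$ and use (2). ■

## 4 Continuous action space and closed-loop control policy

Now $\mathcal U$ is a subset of a normed space, and $u_t=h(t,x_t)$ for a deterministic policy $h$. Equip $\mathcal X\times\mathcal U$ with the distance

$$d\big((x,u),(x',u')\big)=\|x-x'\|+\|u-u'\|.$$

**Assumption 4.1 (Lipschitz system and policy)** The maps $f$ and $\rho$ are Lipschitz for $d$, with constants $L_f$ and $L_\rho$. Every $h(t,\cdot)$ is $L_h$-Lipschitz.

### 4.1 Kernel-based policy evaluation

With $z^l=(x^l,u^l)$, the weights are

$$w_t^l(x)=k_l\big(x,h(t,x)\big),\qquad k_l(z)=\frac{\Phi(d(z,z^l)/b)}{\sum_{i=1}^n\Phi(d(z,z^i)/b)}.$$

**Assumption 4.2 (Lipschitz weights)** Every $k_l$ is $L_k$-Lipschitz for $d$.

Let $\Lambda\ge0$ be any constant such that, for all $z,z'$,

$$\sum_{l=1}^n|k_l(z)-k_l(z')|\le\Lambda\,d(z,z'). \tag{5}$$

Again $\Lambda=nL_k$ is admissible.

**Theorem 4.3 (Corrected bound for a closed-loop policy)** Under Assumptions 2.1, 4.1 and 4.2, for any $\Lambda$ as in (5),

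$$|\mathfrak K(x_0)-J(x_0)|\le\Big(TL_\rho+\frac{T(T-1)}2\,\Lambda L_f(1+L_h)A_\rho\Big)b.$$

**Proof** The proofs in Section 3 use only Assumption 2.1 and (2)–(4). If $w_t^l(x_t)>0$, then $d(z^l,(x_t,u_t))\le b$, so (4) holds. The map $x\mapsto(x,h(t,x))$ is $(1+L_h)$-Lipschitz, so (3) holds with $\Lambda(1+L_h)$ in place of $\Lambda$. ■

## 5 Necessity of the correction

The proofs above do not depend on this section, which explains why $L_k$ had to be replaced.

In [1], Equation (35) bounds the sum over $j$ in Equation (30) by an estimate established for a single summand. The same happens between Equations (80) and (85). To see why this matters, list every transition $m$ times. The estimator and the best $\Lambda$ are unchanged, while $L_k$ can be divided by $m$. The following example achieves the same effect with distinct transitions.

**Proposition 5.1 (Counterexample)** In each of the two settings, and for every integer $m\ge1$, there is an instance with $T=2$ and $n=15m$ distinct transitions that satisfies all the assumptions and for which

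$$|\mathfrak K(x_0)-J(x_0)|\ge13,$$

while the right-hand side of (1) equals $8+62464/m$. In particular, (1) fails for $m\ge12500$.

**Proof** Let $\mathcal X=[0,16]$. Take $\mathcal U=\{0\}$ in the finite setting and $\mathcal U=[-1,1]$ in the continuous one. The policy always selects the action $0$. Set

$$f(x,u)=\min(16x,16),\quad \rho(x,u)=x,\quad x_0=0,\quad b=4,\quad \Phi(s)=\max(1-s,0).$$

Then $L_f=A_\rho=16$, $L_\rho=1$ and $L_h=0$. Sample at $x^l=1+l/m$ and $u^l=0$, for $1\le l\le15m$.

- *The error.* The true trajectory stays at $0$, so $J(x_0)=0$. Every transition has $r^l\ge1$ and $y^l=16$. Moreover, $\tilde J_1(16)$ is an average of sample states in $[12,16]$. Hence $\mathfrak K(x_0)\ge1+12=13$.

- *The weights.* In both settings the weights are $k_l=\phi_l/S$, where
$$\phi_l(x,u)=\max(4-|x-x^l|-|u|,\,0),\qquad S=\sum_{l=1}^n\phi_l.$$
Each $\phi_l$ is $1$-Lipschitz and at most $4$, and $S$ is $15m$-Lipschitz. Every $x\in\mathcal X$ lies within distance $2$ of at least $m$ sample states. Each of these contributes at least $1$ to $S(x,u)$, so $S\ge m$. Thus
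$$|k_l(z)-k_l(z')|\le\frac{|\phi_l(z)-\phi_l(z')|}{S(z)}+\frac{\phi_l(z')\,|S(z)-S(z')|}{S(z)S(z')}\le\frac{61}{m}\,d(z,z').$$

With $L_k=61/m$, the right-hand side of (1) is $4\,(2+256\cdot61/m)=8+62464/m$. ■

If (1) is to hold on these instances with $cL_k$ in place of $L_k$, then $62464\,c/m\ge5$, that is, $c\ge n/187392$. The factor $c=n$ allowed by Theorems 3.4 and 4.3 is therefore optimal up to an absolute constant.

Finally, the statement of Theorem 4.9 in [1] sums its stage constants over $1\le t\le T$, whereas its proof sums them over $0\le t<T$. Inequality (1) follows the proof. The other range gives a constant that is no larger, so Proposition 5.1 refutes that reading too.
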